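# Structure Learning with Side Information: Sharp Sample Complexity of Edge-Bounded Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks that share a known subnetwork can be learned together, with the samples of each serving as side information for the other. Sihag and Tajer studied this problem for pairs of Ising models with $p$ nodes, at most $k$ edges each, and coupling $\lambda$. For fixed $\lambda$, their necessary condition on the sample size is exponential in $\sqrt k$, while their sufficient condition is exponential in $k$. This paper closes that gap for every fixed $\lambda\ge 2/3$. When both the shared cluster and its complement have at least $2k$ nodes, exact recovery with error probability $\delta$ takes
$$\Theta\big((\cosh 4\lambda)^{k/4}\log(1/\delta)+\log p\big)$$
samples. Under a divisibility condition, the leading constant is also found as $\delta\to0$. It shows that side information halves the sample complexity when more than half of the edges are shared, and saves nothing to first order when fewer than half are. The exact exponent is further determined for weak couplings, where it is approximately $4.66\lambda^2k$, and for approximate recovery with $\lambda\ge2$, where it decreases linearly in the tolerated fraction of errors.

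## 1 Introduction

A graphical model describes the conditional dependencies of a collection of random variables by a graph, and structure learning is the task of recovering this graph from samples. In many applications, such as gene networks of related diseases, several graphs are known to agree on a designated group of nodes. It is then natural to ask how many samples joint recovery requires, and how many the shared structure saves.

The second question calls for sharp bounds. Pooling two data sets can at most double the number of relevant samples, so its effect is invisible in bounds that differ by an exponential factor. This paper provides sharp bounds for the edge-bounded class of Ising models.

### 1.1 Related Work

Santhanam and Wainwright [2012] gave necessary and sufficient conditions for learning one Ising model with at most $k$ edges. Their necessary condition uses cliques and is exponential in $\lambda\sqrt k$. Scarlett and Cevher [2016] obtained conditions of the same type for approximate recovery. Tandon et al. [2014] showed that many short paths between two nodes hide the edge joining them. With a budget of $k$ edges, their construction gives a lower bound of order $(\cosh2\lambda)^{k/2}$, the largest earlier one that we know of for fixed $\lambda$.

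Efficient algorithms were developed by Vuffray et al. [2016], Klivans and Meka [2017], and Wu et al. [2019]. Their guarantees are exponential in the maximum neighborhood weight, which can equal $\lambda k$ in the edge-bounded class. These guarantees do not identify the optimal exponent.

The closest work is Sihag and Tajer [2019], whose model we adopt. Their main theorem states that maximum likelihood (ML) decoding recovers both graphs from
$$O\!\left(\frac{3\zeta^2+1}{\sinh^2(\lambda/4)}\Big(k\log p+\log\frac1\delta\Big)\right)\tag{1}$$
samples, where $\log\zeta$ bounds the neighborhood weights. For the full edge-bounded class, $\zeta^2=e^{2\lambda k}$. Later studies consider further model classes [Sihag and Tajer, 2023], recovery of the shared part alone [Varici et al., 2021], and transfer learning [Kim and Park, 2026]. To our knowledge, neither the optimal exponent of the edge-bounded class nor the exact value of side information in it has been determined.

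### 1.2 Contributions

We replace (1) by a sufficient condition that is optimal for fixed $\lambda\ge2/3$, including its leading constant under a divisibility condition. The main tool is an extremal inequality for ferromagnets (Lemma 3). It implies that the hardest graphs have four hubs, each joined to the same set of about $k/4$ nodes. The threshold for side information comes from counting how many of these hubs must lie in the shared cluster.

We also find the exact exponents for weak couplings and for approximate recovery. All the proofs apply to single graphs as well. Finally, the four-hub graphs show that the factor $\zeta^2$ in (1) is not valid in general (Remark 1), so our proofs do not use (1) or the divergence bound behind it.

## 2 Graph Model

A graph $G=(V,E)$ on $V\triangleq\{1,\dots,p\}$ defines the distribution
$$\mathbb P_G(x)=\frac1{Z_G}\exp\Big(\lambda\sum_{\{u,v\}\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p,$$
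where each edge is counted once and $\lambda>0$ is known. Logarithms are natural. We write $t\triangleq\tanh\lambda$ and define
$$\rho\triangleq\tfrac14\log\cosh4\lambda,\qquad N_k\triangleq\frac{e^{8\lambda}}{(e^{2\lambda}-1)^2}(\cosh4\lambda)^{k/4-1}.$$
The weak-coupling results involve the constant
$$c_*\triangleq\sup_{0<x,y<1}xy\Big(\frac1{\operatorname{artanh}x}+\frac1{\operatorname{artanh}y}\Big),$$
whose numerical value is about $1.165$. The approximate recovery results involve
$$L_j\triangleq\log\frac{1+t^j}{1-t^j},\qquad \nu\triangleq\frac{3L_2-2L_3}{4},\qquad R_\theta\triangleq\frac{L_2}{2}-\nu\theta .$$
Here $L_j$ is the log-odds that the ends of a path with $j$ edges agree. In particular, $L_2=\log\cosh2\lambda$.

## 3 Joint Structure Learning with Side Information

### 3.1 Graph Similarity Model

Fix a known cluster $V_c\subseteq V$ of $q=\eta p$ nodes, and let $\gamma\in(0,1)$ be such that $s\triangleq\gamma k$ is an integer.

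**Definition 1.** *The class $\mathcal I_\eta$ consists of the pairs $(G_1,G_2)$ in which each graph has at most $k$ edges, both graphs induce the same subgraph on $V_c$, and this subgraph has $s$ edges. The subclass $\mathcal I_\eta(\zeta)$ also requires $\lambda\deg(v)\le\log\zeta$ at every node of both graphs.*

### 3.2 Recovery Criterion and Figure of Merit

A decoder observes $n$ independent samples from each graph and returns two edge sets $\hat E_1,\hat E_2$. As in Scarlett and Cevher [2016], the output need not belong to the class. The maximal error probability at distortion level $d$ is
$$\mathsf P(\mathcal I_\eta,d)\triangleq\max_{(G_1,G_2)\in\mathcal I_\eta}\mathbb P\Big[\max_{i\in\{1,2\}}|E_i\triangle\hat E_i|>d\Big].$$
The sample complexity $n^*(d,\delta)$ is the least $n$ for which some decoder achieves $\mathsf P(\mathcal I_\eta,d)\le\delta$. Exact recovery is the case $d=0$.

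## 4 Sample Complexity: Main Results

Table 1 lists the regimes in which our conditions match. The precise assumptions are in Corollaries 1 and 2.

**Table 1:** Sample complexity of the class $\mathcal I_\eta$ as $k\to\infty$.

| Parameters | Criterion | Necessary and sufficient sample size |
|---|---|---|
| fixed $\lambda\ge2/3$ | $d=0$ | $\Theta((\cosh4\lambda)^{k/4}\log(1/\delta)+\log p)$ |
| fixed $\lambda\ge2/3$, $\gamma<1/2$ | $d=0$, $\delta\to0$ | $(1+o(1))N_k\log(1/\delta)$ |
| fixed $\lambda\ge2/3$, $\gamma>1/2$ | $d=0$, $\delta\to0$ | $(\frac12+o(1))N_k\log(1/\delta)$ |
| $\lambda\to0$, $\lambda^2k/\log k\to\infty$ | $d=0$ | $\exp((4c_*+o(1))\lambda^2k)$ |
| $\lambda\ge2$ | $d\to\infty$, $d/k\to\theta\le1/4$ | $\exp((1+o(1))R_\theta k)$ |

### 4.1 Sufficient Conditions

Our decoders first discard isolated nodes by thresholding empirical correlations, which takes
$$n_0\triangleq 8t^{-2}\log(4p^2/\delta)$$
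samples. They then apply ML decoding to the remaining nodes, using the same samples. The results of this subsection hold for all $p$ and $q$.

**Theorem 1** (Exact recovery). *Fix $\lambda\ge2/3$ and $\xi\in(0,1/10]$. Set $\chi=2$ if $\gamma\ge1/2+\xi$, and $\chi=1$ otherwise. There is $k_0(\lambda,\xi)$ such that, for all $k\ge k_0$ and $\delta\in(0,1)$, some decoder achieves $\mathsf P(\mathcal I_\eta,0)\le\delta$ whenever*
$$n\ge\max\Big\{n_0,\ \frac{1+\xi}{\chi}\,N_k\log\frac{200}{\delta}\Big\}.$$

Compared with (1) on the full class, the exponent falls from $2\lambda k$ to $\rho k<\lambda k$. The factor $k\log p$ is replaced by an additive term of order $\log p$. The next result allows $\lambda$ to vary with $k$.

**Theorem 2** (General couplings). *Exact recovery with error probability at most $\delta$ is possible whenever*
$$n\ge\max\Big\{n_0,\ 16t^{-2}e^{\Phi}\Big(k\log(2k^2)+\log\frac4\delta\Big)\Big\},$$
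*where $\Phi$ may be taken to be any of the following:*

1. *$4c_*\lambda^2k+10\lambda\sqrt k$, for every $\lambda>0$;*
2. *$\rho k+13\lambda\sqrt k$, for every $\lambda\ge2/3$;*
3. *$4\log\zeta$, for every $\lambda>0$ on the subclass $\mathcal I_\eta(\zeta)$.*

**Theorem 3** (Approximate recovery). *Let $k\to\infty$, $d\to\infty$ and $d/k\to\theta\in[0,1/4]$. Let $\lambda\ge2$, possibly depending on $k$, and fix $\delta$. Then $\max\{n_0,\exp(R_\theta k+o(\lambda k))\}$ samples suffice for $\mathsf P(\mathcal I_\eta,d)\le\delta$.*

### 4.2 Necessary Conditions

Throughout this subsection we assume that $\delta<1/2$, $s\ge4$ and $\min\{q,p-q\}\ge2k$. Define
$$u_\delta\triangleq\Big(\sqrt{\log\tfrac1{2\delta}+\tfrac12}-\sqrt{\tfrac12}\Big)^2,$$
so that $u_\delta\sim\log(1/\delta)$ as $\delta\to0$.

**Theorem 4** (Exact recovery). *The following hold for every $\lambda>0$.*

*(a) With $k'=4\lfloor s/4\rfloor+4\lfloor(k-s)/4\rfloor$, we have $n^*(0,\delta)\ge\frac12(N_{k'}-1)u_\delta$.*

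*(b) Suppose $s\le k/2-4$. Let $k'=4\lfloor k/4\rfloor$ for odd $s$, and $k'=4\lfloor(k-1)/4\rfloor$ for even $s$. Then $n^*(0,\delta)\ge(N_{k'}-1)u_\delta$.*

*(c) We have $n^*(0,\delta)\ge\big[(1-\delta)\log\binom{\lceil p/4\rceil}{2}-\log2\big]/(2\lambda t)$.*

**Theorem 5** (Weak couplings). *If $\lambda\to0$, $\lambda^2k\to\infty$ and $\delta$ is fixed, then $\log n^*(0,\delta)\ge(4c_*-o(1))\lambda^2k$.*

**Theorem 6** (Approximate recovery). *Under the assumptions of Theorem 3, $\log n^*(d,\delta)\ge R_\theta k-o(\lambda k)$.*

Combining the necessary and sufficient conditions gives two corollaries.

**Corollary 1** (Optimal sample complexity). *Let $k\to\infty$. For fixed $\lambda\ge2/3$ and all $\delta\le1/4$,*
$$n^*(0,\delta)=\Theta\big((\cosh4\lambda)^{k/4}\log(1/\delta)+\log p\big),$$
*with constants that depend only on $\lambda$. If $\delta$ is fixed and $\log p\le k^{O(1)}$, then the following also hold, with $\lambda$ allowed to depend on $k$.*

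1. *If $\lambda\ge2/3$, then $\log n^*(0,\delta)\sim\rho k$.*
2. *If $\lambda\to0$ and $\lambda^2k/\log k\to\infty$, then $\log n^*(0,\delta)\sim4c_*\lambda^2k$.*
3. *If $\lambda\ge2$, $d\to\infty$ and $d/k\to\theta\in[0,1/4]$, then $\log n^*(d,\delta)\sim R_\theta k$.*

Since $\cosh4\lambda>\cosh^22\lambda$, we have $R_0<\rho$. For fixed $\lambda\ge2$, tolerating any growing number of errors therefore saves a factor exponential in $k$.

**Corollary 2** (Value of side information). *Fix $\lambda\ge2/3$. Let $k\to\infty$ through multiples of four, with $\delta\to0$, $\log p=O(N_k)$ and $\gamma\to\gamma_0$. Then*
$$\frac{n^*(0,\delta)}{N_k\log(1/\delta)}\to\begin{cases}1,&\gamma_0<1/2\text{ and }s\text{ is odd},\\[2pt] 1/2,&\gamma_0>1/2\text{ and }4\text{ divides }s.\end{cases}$$
*If each graph must be estimated from its own samples alone, the limit is $1$ in both cases.*

**Remark 1.** The graphs used for Theorem 4(a) have maximum degree $m+2$, where $m=k'/4-1$ is large. They lie in $\mathcal I_\eta(\zeta)$ for $\zeta=e^{\lambda(m+2)}$. With $p=O(k)$ and fixed $\lambda,\delta$, bound (1) would allow recovery from $O(e^{2\lambda m}k\log k)$ samples. However, $\Omega((\cosh4\lambda)^m)$ samples are necessary, and $\cosh4\lambda>e^{2\lambda}$ for $\lambda\ge2/3$. Thus (1) cannot hold as stated. The same example applies to Theorem 4(a) in the arXiv version of Santhanam and Wainwright [2012]. Part 3 of Theorem 2 gives a valid bound, with $\zeta^4$ in place of $\zeta^2$.

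**Remark 2.** The threshold $2/3$ cannot be lowered much. A five-hub construction in Appendix B.2 has exponent $\frac15\log(\cosh5\lambda/\cosh\lambda)$ per edge. At $\lambda=0.58$ this is about $0.4101$, whereas $\rho\approx0.4091$.

## 5 Numerical Evaluations

Table 2 evaluates the limiting exponents $k^{-1}\log n$ from the formulas above. No simulation is involved.

**Table 2:** Exponents per edge.

| $\lambda$ | Bound (1), full class | Optimal, $d=0$ | Optimal, $1\ll d\ll k$ | Optimal, $d=k/4$ |
|---|---|---|---|---|
| 1 | 2 | 0.827 | not determined | not determined |
| 2 | 4 | 1.827 | 1.654 | 1.396 |
| 3 | 6 | 2.827 | 2.653 | 2.271 |

On this scale, the clique-based necessary conditions have exponent zero.

## 6 Conclusion

We have determined the sample complexity of jointly learning two edge-bounded Ising models for fixed $\lambda\ge2/3$, together with the exact value of their shared subgraph. We have also obtained exact exponents for weak couplings and for approximate recovery.

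The results do not determine the exponent for fixed $\lambda<2/3$, and Theorem 2 is not claimed to be tight when $\lambda^2k=O(\log k)$. The necessary conditions assume $\min\{q,p-q\}\ge2k$, and the decoders use exhaustive search.

## References

- C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model I. *Physica*, 1972.
- R. B. Griffiths. Correlations in Ising ferromagnets I, II. *J. Math. Phys.*, 1967.
- D. G. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.*, 1968.
- J. Kim and S. Park. Transfer learning in high-dimensional Ising models. arXiv:2607.03005, 2026.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012. arXiv:0905.2639.
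- J. Scarlett and V. Cevher. On the difficulty of selecting Ising models with approximate recovery. arXiv:1602.03647, 2016.
- C. E. Shannon, R. G. Gallager, and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. *Information and Control*, 1967.
- S. Sihag and A. Tajer. Structure learning with side information: Sample complexity. *NeurIPS*, 2019.
- S. Sihag and A. Tajer. Estimating structurally similar graphical models. *IEEE Trans. Inf. Theory*, 2023.
- R. Tandon, K. Shanmugam, P. Ravikumar, and A. G. Dimakis. On the information theoretic limits of learning Ising models. *NeurIPS*, 2014.
- C. J. Thompson. Upper bounds for Ising model correlation functions. *Commun. Math. Phys.*, 1971.
- B. Varici, S. Sihag, and A. Tajer. Learning shared subgraphs in Ising model pairs. *AISTATS*, 2021.
- M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.
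- S. Wu, S. Sanghavi, and A. G. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*, 2019.

# A Proofs of Sufficient Conditions

We use the Griffiths inequalities [Griffiths, 1967; Kelly and Sherman, 1968]. With nonnegative couplings and fields, products of spins have nonnegative expectations and covariances, so their expectations are nondecreasing in every coupling and field. Three consequences are needed:

- $\mathbb P_G[X_T=\mathbf 1]\ge2^{-|T|}$ for every $T\subseteq V$.
- $\mathbb E_G[X_uX_v]\ge t$ for every edge $\{u,v\}$.
- $\mathbb P_G[X_u\ne X_v]\le(\cosh2\lambda)^{-m}$ if $u$ and $v$ have $m$ common neighbors.

**Screening.** In each graph, retain the nodes whose empirical correlation with some other node exceeds $t/2$. By Hoeffding's inequality, all empirical correlations differ from their means by less than $t/2$, except with probability at most $2p^2e^{-nt^2/8}\le\delta/2$. On this event, exactly the non-isolated nodes are retained.

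There are at most $2k$ such nodes, and they support at most $(2k^2)^k$ graphs with at most $k$ edges. All union bounds below range over these candidate sets, which are determined by the true graphs.

**Likelihood comparisons.** Denote the squared Hellinger distance by
$$D(G,H)\triangleq1-\sum_x\sqrt{\mathbb P_G(x)\mathbb P_H(x)}.$$
Markov's inequality, applied to the square root of the likelihood ratio, gives
$$\mathbb P_{G_1,G_2}\big[(H_1,H_2)\text{ is at least as likely as }(G_1,G_2)\big]\le e^{-n(D(G_1,H_1)+D(G_2,H_2))}.\tag{2}$$
The analogous bound holds for one graph.

Let $A$ be the adjacency matrix of $H$ minus that of $G$, and set
$$Q(x)\triangleq\sum_{u<v}A_{uv}x_ux_v,\qquad \Lambda_w(x)\triangleq\sum_vA_{wv}x_v .$$
Unless stated otherwise, degrees, neighbors and probabilities refer to $G$. The first lemma conditions on the remaining spins, as in Santhanam and Wainwright [2012].

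**Lemma 1.** *(a) Suppose $A_{uv}\ne0$. Let $S_u$ and $S_v$ be the sums of the spins of the neighbors of $u$ and of $v$ outside $\{u,v\}$. Then*
$$D(G,H)\ge\tfrac{t^2}{16}\,e^{-2\lambda(\mathbb 1\{u\sim v\}+\mathbb E|S_u|+\mathbb E|S_v|)}\ge\tfrac{t^2}{16}\,e^{-2\lambda(\deg u+\deg v)}.$$

*(b) For every node $w$, $D(G,H)\ge\frac{t^2}{8}e^{-2\lambda\deg w}\,\mathbb P[\Lambda_w\ne0]$.*

*(c) If $Q$ depends only on $x_T$ and $Q(\sigma)\ne Q(\sigma')$, then $D(G,H)\ge\frac{t^2}4\min\{\mathbb P[X_T=\sigma],\mathbb P[X_T=\sigma']\}$.*

*Proof.* We have $D=\frac12\mathbb E(1-z)^2$, where $z=\sqrt{\mathbb P_H/\mathbb P_G}$ is proportional to $e^{\lambda Q/2}$. Distinct values of $Q$ differ by at least two. The corresponding values $z<z'$ have ratio $r\ge e^\lambda$, so
$$(1-z)^2+(1-z')^2\ge\frac{(r-1)^2}{1+r^2}\ge1-\operatorname{sech}\lambda\ge\frac{t^2}2 .$$
This proves (c).

For (a), condition on all spins other than $X_u,X_v$. Each of the four completions has conditional probability at least $\frac14e^{-2\lambda(\mathbb 1\{u\sim v\}+|S_u|+|S_v|)}$, and $Q$ is not constant on them. Apply the display and then Jensen's inequality.

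For (b), condition on all spins other than $X_w$. Both completions have conditional probability at least $\frac12e^{-2\lambda\deg w}$, and $Q$ distinguishes them when $\Lambda_w\ne0$. ∎

**Lemma 2.** *If $G$ has at most $k$ edges and $|W|\le k$, then $\mathbb E|\sum_{v\in W}X_v|\le c_*\lambda k+2\sqrt k$.*

*Proof.* Add the external field $h_v=h\mathbb 1\{v\in W\}$ with $h=k^{-1/2}$, and let $m_v\ge0$ be the resulting mean of $X_v$. We first derive the classical mean-field bound [cf. Thompson, 1971]
$$\operatorname{artanh}m_v\le h_v+\lambda\sum_{u\sim v}m_u.\tag{3}$$
Multiply the couplings at $v$ by $\tau\in[0,1]$. The Griffiths inequalities give
$$m_v'(\tau)=\lambda\sum_{u\sim v}\big(m_u(\tau)-m_v(\tau)\mathbb E_\tau[X_uX_v]\big)\le\lambda\big(1-m_v(\tau)^2\big)\sum_{u\sim v}m_u(1).$$
Integrating from $m_v(0)=\tanh h_v$ yields (3).

Multiply (3) by $m_v/\operatorname{artanh}m_v\le1$, interpreted as $1$ at zero, and sum over $v$. Each edge contributes at most $c_*\lambda$, so $\sum_vm_v\le hk+c_*\lambda k$.

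Let $S=\sum_{v\in W}X_v$ in the zero-field model. Jensen's inequality, symmetry, and convexity of $h\mapsto\log\mathbb Ee^{hS}$ give
$$h\,\mathbb E|S|\le\log2+\log\mathbb Ee^{hS}\le\log2+h\sum_{v\in W}m_v .$$
Dividing by $h$ proves the claim. ∎

The next lemma bounds the cost per edge of reversing two spins, and identifies the only extremal structure.

**Lemma 3** (Extremal inequality). *For $\lambda\ge2/3$ there is $\epsilon=\epsilon(\lambda)\in(0,\rho]$ with the following property. Let $T\subseteq V$, and let $\sigma\in\{-1,1\}^T$ have at most two negative entries. Define:*

- *$\operatorname{cut}(\sigma)$, the number of edges inside $T$ whose ends disagree under $\sigma$;*
- *$M$, the number of edges not contained in $T$;*
- *$m$, the number of nodes outside $T$ that have exactly four neighbors, all in $T$, two of them negative.*

*Then $4m\le M$ and*
$$\frac{\mathbb P[X_T=\sigma]}{\mathbb P[X_T=\mathbf 1]}\ge\exp\big(-2\lambda\operatorname{cut}(\sigma)-\rho M+\epsilon(M-4m)\big).$$

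*Proof.* The bound $4m\le M$ is immediate. Define
$$\varphi(j)\triangleq\lambda j-\log\cosh\lambda j=\log\frac{2}{1+e^{-2\lambda j}},\qquad \alpha\triangleq\frac{\varphi(4)}4=\lambda-\rho,\qquad\beta\triangleq\log\cosh\lambda .$$
The function $\varphi$ is strictly increasing and strictly concave, with $\varphi(0)=0$. For $\lambda\ge2/3$ we have $\alpha<0.174$, $\beta>0.207$ and $\varphi(3)>0.674$. Hence
$$\beta>\alpha,\qquad\varphi(3)+\beta>5\alpha.\tag{4}$$

The ratio in the lemma equals $e^{-2\lambda\operatorname{cut}(\sigma)}\prod_CZ_C^\sigma/Z_C^{\mathbf 1}$. Here $C$ runs over the components of $G-T$, and $Z_C^\sigma$ is the partition function of $C$ with boundary condition $\sigma$.

Fix a component $C$ with $e_0$ internal edges. Suppose $v\in C$ has $g_v$ neighbors in $T$, of which $\ell_v\le2$ are negative. Put $f_v=g_v-2\ell_v$ and $e_C=e_0+\sum_vg_v$, so that $\sum_Ce_C=M$.

Order $C$ so that the first node maximizes $g_v$ and every other node has an earlier neighbor. Let $i_v$ be the number of earlier neighbors of $v$. Summing out the spins in reverse order gives
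$$Z_C^{\mathbf 1}\le\prod_{v\in C}2\cosh\big(\lambda(g_v+i_v)\big).\tag{5}$$

To bound $Z_C^\sigma$, expand $e^{\lambda xy}=e^{-\lambda}+2\sinh\lambda\cdot\mathbb 1\{x=y\}$ on the internal edges [Fortuin and Kasteleyn, 1972]. The result is a sum over edge subsets, with nonnegative weights independent of $f$, of the products $\prod_K2\cosh(\lambda\sum_{v\in K}f_v)$ over their clusters $K$. For integers $j$ we have $\cosh\lambda j\ge e^{\beta|j|}$. Therefore $Z_C^\sigma$ is at least $e^{\beta|\sum_vf_v|}$ times the zero-field partition function of $C$. Expanding $e^{\lambda xy}=\cosh\lambda\,(1+txy)$ shows that the latter is at least $2^{|C|}e^{\beta e_0}$. Together with (5), this gives
$$\log\frac{Z_C^{\mathbf 1}}{Z_C^\sigma}\le\lambda e_C-F_C,\qquad F_C\triangleq\sum_v\varphi(g_v+i_v)+\beta e_0+\beta\Big|\sum_vf_v\Big|.$$

Each of the $m$ special nodes is a component with $e_C=4$ and $F_C=\alpha e_C$. It remains to show that every other component satisfies $F_C\ge(\alpha+\epsilon)e_C$, for some $\epsilon>0$ depending only on $\lambda$.

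*Case 1: $C=\{v\}$ and $g_v\le4$.* The case $g_v=0$ is trivial. If $1\le g_v\le3$, strict concavity gives $\varphi(g_v)>\alpha g_v$. If $g_v=4$ and $v$ is not special, then $f_v\ge2$ and $F_C\ge4\alpha+2\beta$.

*Case 2: $|C|\ge2$ and all $g_v\le4$.* Concavity gives $\varphi(g_v+i_v)\ge\varphi(g_v)\ge\alpha g_v$. Also, $e_C\le e_0+4|C|\le9e_0$. Hence
$$F_C\ge\alpha e_C+(\beta-\alpha)e_0\ge\Big(\alpha+\frac{\beta-\alpha}9\Big)e_C .$$

*Case 3: the first node has $g_v\ge5$.* Take $\alpha'=\alpha+\epsilon\le\beta$. Since $\beta|\sum_v f_v|\ge\alpha'\sum_v f_v$ and $\sum_vi_v=e_0$,
$$F_C-\alpha'e_C\ge\sum_v\big[\varphi(g_v+i_v)+(\beta-\alpha')i_v-2\alpha'\ell_v\big].$$
The term of the first node is at least $\varphi(5)-\varphi(4)-4\epsilon$. Every other node has $i_v\ge1$ and $g_v\ge\ell_v$, so its term is at least
$$\varphi(\ell_v+1)+\beta-\alpha-2\alpha\ell_v-5\epsilon .$$
For $\ell_v\le1$ this is at least $\beta-\alpha-5\epsilon$, because $\varphi(2)\ge2\alpha$. For $\ell_v=2$ it equals $\varphi(3)+\beta-5\alpha-5\epsilon$. By (4), all terms are nonnegative for small $\epsilon$.

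The three cases impose finitely many positive upper bounds on $\epsilon$. Summing over the components completes the proof. ∎

**Lemma 4.** *Let $\lambda\ge2/3$, let $G$ have at most $k$ edges, and put $B\triangleq\frac{t^2}{16}e^{-\rho k-13\lambda\sqrt k}$.*

*(a) If $A_{uv}\ne0$ and $u,v$ have $m_{uv}$ common neighbors, then $D(G,H)\ge B\,e^{\epsilon\max\{k-4m_{uv},\,0\}}$.*

*(b) If some row of $A$ has a nonzero sum, then $D(G,H)\ge Be^{\epsilon k}$.*

*Proof.* Let $T=\{v:\deg v>\sqrt k\}$, so that $|T|\le2\sqrt k$. If $\sigma$ has at most two negative entries, then $\operatorname{cut}(\sigma)\le2|T|$. Lemma 3, together with $M\le k$, $\epsilon\le\rho$ and $\mathbb P[X_T=\mathbf 1]\ge2^{-|T|}$, gives
$$\mathbb P[X_T=\sigma]\ge\exp\big(-\rho k-11\lambda\sqrt k+\epsilon(k-4m)\big).\tag{6}$$
Here $4m\le k$, and $m=0$ unless $\sigma$ has two negative entries.

If $A$ has a nonzero entry between two nodes outside $T$, Lemma 1(a) gives $D\ge\frac{t^2}{16}e^{-4\lambda\sqrt k}\ge Be^{\epsilon k}$, which proves both claims.

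Suppose there is no such entry, but $\Lambda_w\not\equiv0$ for some $w\notin T$. Then $\Lambda_w$ is a linear form in $x_T$. It is nonzero at $\mathbf 1$ or at a vector with one negative entry. Lemma 1(b) and (6) again give $D\ge Be^{\epsilon k}$.

In the remaining case, $Q$ depends only on $x_T$. For (a), $Q$ is not constant on the four vectors obtained from $\mathbf 1$ by reversing a subset of $\{u,v\}$, and each of them has $m\le m_{uv}$. For (b), reversing the single spin whose row sum is nonzero changes $Q$. Both claims follow from Lemma 1(c) and (6). ∎

## A.1 Proof of Theorem 1

Call $H\ne G$ *close* to $G$ if $D(G,H)<Be^{\xi\epsilon k}$. All $o(1)$ terms below depend only on $k$, $\lambda$ and $\xi$.

**Step 1: structure of close graphs.** Let $H$ be close to $G$. By Lemma 4, all rows of $A$ sum to zero, and every pair with $A_{uv}\ne0$ has more than $(1-\xi)k/4$ common neighbors. Thus $A$ is supported on
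$$K\triangleq\{v:\deg v>(1-\xi)k/4\}.$$
Five nodes of $K$ would meet at least $9k/8-10$ edges, so $|K|\le4$ for $k>80$.

A symmetric matrix with zero diagonal and zero row sums on at most three nodes vanishes. We may therefore write $K=\{1,2,3,4\}$. The row sums force
$$A_{12}=A_{34},\qquad A_{13}=A_{24},\qquad A_{14}=A_{23},\qquad A_{12}+A_{13}+A_{14}=0 .$$
These three values must be a permutation of $(1,0,-1)$. Hence at most six graphs are close to $G$. For each of them, after relabeling,
$$Q=(x_1-x_3)(x_2-x_4).\tag{7}$$
That is, $H$ is obtained from $G$ by replacing the edges $14,23$ with $12,34$.

**Step 2: their distance from $G$.** Let $\pi_0$ be the probability that all four spins in $K$ agree. Each of the pairs $12,23,34,14$ has at least $9k/40$ common neighbors, so $\pi_0=1-o(1)$.

Let $\pi_\pm=\mathbb P[Q=\pm4]$, and let $j\le2$ be the number of edges of $G$ among $13,24$. The event $Q=4$ is $X_1=X_2\ne X_3=X_4$, which cuts $2+j$ edges inside $K$. The event $Q=-4$ is $X_1=X_4\ne X_2=X_3$, which cuts $j$ of them.

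Apply Lemma 3 with $T=K$ and $M\le k-2-j$. Since $\rho<2\lambda$, the resulting bounds are weakest at $j=2$, so
$$\pi_+\ge\pi_0e^{-8\lambda-\rho(k-4)},\qquad\pi_-\ge\pi_0e^{-4\lambda-\rho(k-4)}.$$
Put $Y=e^{\lambda Q/2}$. Then $1-D=\mathbb EY/\sqrt{\mathbb EY^2}$, which gives $2D\ge\operatorname{Var}(Y)/\mathbb EY^2$. Moreover, $\mathbb EY^2=1+o(1)$ and
$$\operatorname{Var}(Y)\ge\pi_0\big[\pi_+(e^{2\lambda}-1)^2+\pi_-(1-e^{-2\lambda})^2\big]\ge2\pi_0^2/N_k .$$
Therefore
$$D(G,H)\ge(1-o(1))/N_k.\tag{8}$$

**Step 3: side information.** Suppose that $\gamma\ge1/2+\xi$, that $G$ has $s$ edges inside $V_c$, and that a close graph $H$ agrees with $G$ on $V_c$. No pair of the cycle $12,23,34,14$ then lies inside $V_c$, so at least two nodes of $K$ lie outside $V_c$.

These two nodes meet at least $(1-\xi)k/2-1$ edges, none of which is shared. But $G$ has at most $(1/2-\xi)k$ unshared edges, a contradiction for large $k$. Consequently, when $\chi=2$, an alternative pair in $\mathcal I_\eta$ that replaces one true graph by a close graph must also change the other graph.

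**Step 4: union bound.** After screening, apply joint ML decoding over $\mathcal I_\eta$. First consider the alternatives in which some $H_i$ is neither equal nor close to $G_i$. By (2), they contribute at most
$$(2k^2)^{2k}\exp\big(-nBe^{\xi\epsilon k}\big)$$
to the error probability. We have $n\ge\frac12N_k\log(200/\delta)$ and $N_kBe^{\xi\epsilon k}=e^{\Omega(k)}$. This contribution is thus at most $\delta/4$ for large $k$, uniformly in $\delta$.

At most $7^2-1=48$ alternatives remain. By (2), (8) and Step 3, each contributes at most $\exp(-(1-o(1))\chi n/N_k)\le\delta/200$. Adding the screening error gives a total of at most $\delta$. ∎

Applied to each graph separately, the same argument gives the bound with $\chi=1$. This is the upper bound for separate decoding in Corollary 2.

## A.2 Proof of Theorem 2

After screening, decode each graph separately by ML among the graphs with at most $k$ edges. Every alternative $H$ to the true graph $G$ satisfies $D(G,H)\ge\frac{t^2}{16}e^{-\Phi}$. For the first choice of $\Phi$, this follows from Lemmas 1(a) and 2. For the second it follows from Lemma 4(a), and for the third from Lemma 1(a). The error probability is therefore at most
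$$\delta/2+2(2k^2)^k\exp(-nt^2e^{-\Phi}/16)\le\delta.\qquad∎$$

## A.3 Proof of Theorem 3

Write $b=L_2/2$ and $\beta=\log\cosh\lambda$, and note that $e^{L_3}=e^{2\lambda}(1+3e^{-4\lambda})/(3+e^{-4\lambda})$. For $\lambda\ge2$,
$$0.674\le\lambda-\beta\le0.694,\qquad0.346\le\lambda-b\le0.347,\qquad1.09\le2\lambda-L_3\le1.1.\tag{9}$$
It follows that $\lambda/2\le\nu\le\lambda/2+0.031$, and that $R_\theta\ge0.68\lambda$ for $\theta\le1/4$.

**Lemma 5.** *Let $\lambda\ge2$ and let $G$ have at most $k$ edges. For nodes $u\ne v$, let $J$ be the set of other nodes adjacent to exactly one of them. Then*
$$\mathbb P[X_u\ne X_v]\ge\tfrac12\exp(-2\lambda-bk+\nu|J|).$$

*Proof.* Use the notation of Lemma 3 with $T=\{u,v\}$ and $\sigma=(1,-1)$. Since $\mathbb P[X_u=X_v]\ge1/2$, it suffices to show that every component $C$, with $j=|C\cap J|$, satisfies
$$\log(Z_C^{\mathbf 1}/Z_C^\sigma)\le be_C-\nu j.\tag{10}$$
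We have $Z_C^{\mathbf 1}\le e^{\lambda e_0}\prod_{w\in C}2\cosh\lambda g_w$ and, as before, $Z_C^\sigma\ge2^{|C|}e^{\beta e_0}$. A node with $g_w=2$ contributes $2b$ to the resulting bound and to the right side of (10). Thus (10) holds if
$$j(\beta-b+\nu)\le e_0(\beta+b-\lambda).$$
By (9), $\beta-b+\nu\le\lambda/2-0.296$ and $\beta+b-\lambda\ge\lambda-1.041$. For $\lambda\ge2$, the inequality therefore holds whenever $j\le4e_0/3$.

Since $j\le|C|\le e_0+1$, the only remaining components are trees on $j\le3$ nodes, all of which lie in $J$.

- If $j=1$, the left side of (10) is $0\le b-\nu$.
- If $j=2$, it is $0$ or $L_3$, and $L_3=3b-2\nu$.
- If $j=3$, one of $u,v$ has at most one neighbor in $C$, so it is at most $2\lambda\le5b-3\nu$. ∎

We now prove the theorem. Fix $\xi\in(0,1/2)$ and take $n\ge\max\{n_0,e^{(R_\theta+4\xi\lambda)k}\}$. For each true graph $G$, compute the separate ML estimate $\hat G$ after screening. By the union bound, for large $k$ and with probability at least $1-\delta$, both estimates satisfy
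$$D(\hat G,G)\le e^{-(R_\theta+3\xi\lambda)k}.\tag{11}$$
Assume (11). We apply Lemma 1 with $\hat G$ as the base graph, so degrees and probabilities now refer to $\hat G$.

Let $T=\{v:\deg v>\xi k/2\}$, so that $|T|\le4/\xi$. Call a node *heavy* if its degree exceeds $0.34k$. For large $k$ there are at most two heavy nodes, and they belong to $T$.

Let $w\notin T$. If $A_{wz}\ne0$ for a node $z$ that is not heavy, Lemma 1(a) gives $D\ge\frac{t^2}{16}e^{-(0.68+\xi)\lambda k}$, contradicting (11). Hence $\Lambda_w$ involves only heavy nodes. By Lemma 1(b) and (11),
$$\mathbb P[\Lambda_w\ne0]\le e^{-(R_\theta+\xi\lambda)k}<1/2 .$$
This excludes the forms $\pm x_u$ and $\pm(x_u+x_v)$. Thus either $\Lambda_w\equiv0$, or $\Lambda_w=\pm(x_u-x_v)$ for two heavy nodes with
$$\mathbb P[X_u\ne X_v]\le e^{-(R_\theta+\xi\lambda)k}.\tag{12}$$

If $\hat G$ has no heavy pair satisfying (12), output $\hat G$. All errors then lie inside $T$, so there are at most $8/\xi^2\le d$ of them.

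Otherwise, Lemma 5 gives $\nu|J|\le\nu\theta k-\xi\lambda k+2\lambda+\log2$. Since $\nu\le\lambda$, we obtain $|J|\le(\theta-\xi/2)k$ for large $k$. Output $\hat G$ with all edges between $J\setminus T$ and $\{u,v\}$ deleted.

Every $w\notin T$ with $\Lambda_w\not\equiv0$ belongs to $J$. Every $w\in J\setminus T$ has exactly one true edge to $\{u,v\}$, and so contributes exactly one error. The output has at most $|J|+8/\xi^2\le d$ errors for large $k$. Since $\xi$ is arbitrary, the theorem follows. ∎

# B Proofs of Necessary Conditions

## B.1 Two-Point Bounds

Suppose two pairs in $\mathcal I_\eta$ differ in more than $2d$ edges in one of their graphs. No output is within distortion $d$ of both. If $P$ and $P'$ are the corresponding laws of all the data, a decoder with $\mathsf P(\mathcal I_\eta,d)\le\delta$ can exist only if
$$2\delta\ge\sum\min\{P,P'\}.\tag{13}$$
In particular, take the pairs $(G,G)$ and $(H,H)$, and suppose $\mathbb P_G$ and $\mathbb P_H$ coincide outside an event $\mathcal E$. Then (13) gives
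$$n\ge\frac{1-2\delta}{2\,\mathbb P_G[\mathcal E]}.\tag{14}$$

Our graphs consist of hubs and of disjoint *petals*, which are subgraphs attached only to the hubs. Suppose there are at most $s$ edges among the hubs, each petal accounts for at most $b_0$ edges, and the graph has at most $k-b_0$ edges. It can then be placed so that it has exactly $s$ edges inside $V_c$.

To do so, put all hubs in $V_c$ and add whole petals to $V_c$ as long as its edge count stays at most $s$. Put the other petals outside, and bring the count in $V_c$ to $s$ with isolated edges. Either fewer than $b_0$ edges are added or the whole graph has $s$ edges. The total is therefore at most $k$, and $2k$ nodes on each side suffice.

## B.2 Ensemble Constructions and Proofs

**Ensemble 1 (Theorem 4(a) and (b)).** Join hubs $1,2,3,4$ to each of $m=k'/4-1$ further nodes, and add the edges $13,24$. Form $G$ by adding $14,23$, and form $H$ by adding $12,34$ instead. These graphs are isomorphic, so $\mathbb P_H/\mathbb P_G=e^{\lambda Q}$ with $Q$ as in (7). Summing out the $m$ nodes gives
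$$\pi_+\le e^{-8\lambda}(\cosh4\lambda)^{-m},\qquad\pi_-=e^{4\lambda}\pi_+ .$$
Consequently, $D\triangleq D(G,H)=\pi_+(e^{2\lambda}-1)^2\le1/N_{k'}$.

We use the tilting argument of Shannon et al. [1967]. Under the distribution $\tilde P=\sqrt{\mathbb P_G\mathbb P_H}/(1-D)$, each of the events $Q=\pm4$ has probability $e^{2\lambda}\pi_+/(1-D)$. Hence $\lambda Q$ has mean zero and variance
$$\frac{8\lambda^2}{\sinh^2\lambda}\cdot\frac D{1-D}\le\frac{8D}{1-D}.$$
For $n'$ samples, let $\mathcal L$ be the total log-likelihood ratio and put $u=n'D/(1-D)$. By Jensen's inequality,
$$\sum\min\{\mathbb P_G^{\otimes n'},\mathbb P_H^{\otimes n'}\}=(1-D)^{n'}\,\tilde{\mathbb E}\,e^{-|\mathcal L|/2}\ge e^{-u-\sqrt{2u}}.$$
So (13) requires $u\ge u_\delta$, and therefore
$$n'\ge(N_{k'}-1)u_\delta.\tag{15}$$

For (a), put the hubs and $\lfloor s/4\rfloor-1$ further nodes in $V_c$, and put the other $\lfloor(k-s)/4\rfloor$ nodes outside. Add $s\bmod4$ isolated edges inside $V_c$. Both $(G,G)$ and $(H,H)$ belong to $\mathcal I_\eta$, and (15) applies with $n'=2n$. A decoder restricted to the samples of one graph has $n'=n$, which gives the lower bound for separate decoding in Corollary 2.

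For (b), put hubs $1,3$ in $V_c$ and hubs $2,4$ outside. Put $\lfloor(s-1)/2\rfloor\le m$ of the further nodes in $V_c$ and the rest outside. If $s$ is even, add one isolated edge inside $V_c$. Now $G$ and $H$ induce the same subgraph on $V_c$, with $s$ edges. Both $(G,G)$ and $(G,H)$ belong to $\mathcal I_\eta$, and (15) applies with $n'=n$. ∎

**Ensemble 2 (Theorem 4(c)).** This is the single-edge argument of Santhanam and Wainwright [2012]. Fix a path in $V_c$ with $s-1$ edges if $q\ge p/2$, and with $s$ edges otherwise. In the first case $V_c$, and in the second case $V\setminus V_c$, has at least $\lceil p/4\rceil$ unused nodes. Add one edge chosen uniformly among $\lceil p/4\rceil$ of these nodes, and take $G_1=G_2$.

Each choice has Kullback–Leibler divergence at most $\lambda t$ per sample from the graph without that edge. The mutual information between the edge and the data is thus at most $2n\lambda t$. Fano's inequality gives the claim. ∎

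**Ensemble 3 (Theorem 5).** Fix $x,y\in(0,1)$ and an integer $r\ge0$. Set
$$w_1=\frac{\operatorname{artanh}y}{x},\qquad w_2=\frac{\operatorname{artanh}x}{y},\qquad\mu=w_1x+w_2y .$$
A petal is a complete bipartite graph with sides of sizes $\lfloor w_1/\lambda\rfloor$ and $\lfloor w_2/\lambda\rfloor$. Let $S$ be its total spin when it is detached from the hubs.

We claim that $\lambda|S|\to\mu$ in probability as $\lambda\to0$. By Stirling's formula, the mean spins $(a_1,a_2)$ of the two sides have probability proportional to
$$\exp\big(\lambda^{-1}[w_1w_2a_1a_2+w_1\mathsf h(a_1)+w_2\mathsf h(a_2)+o(1)]\big),$$
uniformly over their $O(\lambda^{-2})$ values. Here $\mathsf h(a)$ is the entropy of a spin with mean $a$. The law thus concentrates on the maximizers of the function in brackets.

These maximizers are interior and satisfy $a_1=\tanh(w_2a_2)$ and $a_2=\tanh(w_1a_1)$. The map $a\mapsto\tanh(w_2\tanh(w_1a))$ is strictly concave for $a>0$, so the only solutions are $(0,0)$ and $\pm(x,y)$. The origin is a saddle point because $w_1w_2>1$. This proves the claim.

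Take $r+4$ hubs and join every petal node to all of them. Each petal accounts for $b_0=(1+o(1))w_1w_2/\lambda^2$ edges. Use $m=\lfloor(k-2)/b_0\rfloor-1$ petals, so that $m\sim\lambda^2k/(w_1w_2)$. Form $G$ by adding the hub edges $14,23$, and form $H$ by adding $12,34$. Place both as in B.1.

The two distributions coincide outside $\mathcal E=\{X_1\ne X_3,\ X_2\ne X_4\}$. On $\mathcal E$, the sum of the hub spins has absolute value at most $r$. Comparing with the all-plus hub configuration gives
$$\mathbb P_G[\mathcal E]\le2^{r+4}\left(\frac{\mathbb E\cosh(r\lambda S)}{\mathbb E\cosh((r+4)\lambda S)}\right)^m.\tag{16}$$
Since $\lambda|S|$ is bounded, the claim and (14) yield
$$\liminf\frac{\log n^*(0,\delta)}{\lambda^2k}\ge\frac1{w_1w_2}\log\frac{\cosh((r+4)\mu)}{\cosh(r\mu)} .$$
As $r\to\infty$, the right side tends to
$$\frac{4\mu}{w_1w_2}=4xy\Big(\frac1{\operatorname{artanh}x}+\frac1{\operatorname{artanh}y}\Big).$$
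Taking the supremum over $x,y$ proves Theorem 5. ∎

For Remark 2, use the same construction with $r=1$ and single-node petals. Then $m=k/5-O(1)$, and (16) becomes $\mathbb P_G[\mathcal E]\le32(\cosh\lambda/\cosh5\lambda)^m$. The stated exponent follows from (14).

**Ensemble 4 (Theorem 6).** We use parallel paths, as in Tandon et al. [2014] and Scarlett and Cevher [2016]. Let $G$ join two hubs $u,v$ by internally disjoint paths: $m_3=\lfloor d/2\rfloor+1$ paths with three edges, and $m_2=\lfloor(k-3-3m_3)/2\rfloor$ paths with two edges. Place $G$ as in B.1, and obtain $H$ by exchanging $u$ and $v$.

The two graphs differ in $4m_3>2d$ edges, and their distributions coincide whenever $X_u=X_v$. The log-odds of parallel paths add, so
$$\mathbb P_G[X_u\ne X_v]\le e^{-m_2L_2-m_3L_3}=e^{-R_\theta k+o(\lambda k)} .$$
Inequality (14) completes the proof. ∎
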